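# A Short Proof That Belief Network Synthesis and Refinement Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Valtorta and Loveland proved that it is NP-hard to fit the numerical parameters of a Dempster–Shafer tree or a Bayesian tree to test cases, whether the parameters are chosen freely (synthesis) or must stay within a fixed positive distance of given estimates (refinement). Their Bayesian refinement theorem concerns cases labeled by classes. We give a shorter proof of these results, directly from 3-satisfiability. For each kind of tree, one reduction serves for both synthesis and refinement, and no system of equations has to be solved. The key is a single test case that prevents two Dempster–Shafer masses from both being 1. The results on approximating the parameters to within less than 1/2, and on satisfying a fixed percentage of the cases, follow from the same construction.

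**KEYWORDS:** *belief nets, knowledge base refinement, Dempster–Shafer theory, Bayesian networks, NP-hardness*

## 1. INTRODUCTION

The builder of a belief network must supply a graph and the numbers attached to it. In systems such as MUNIN (Andreassen et al. [2]), the numbers are first estimated and then revised when the network disagrees with experts on test cases. Valtorta and Loveland [1] showed that setting or revising the numbers to fit the cases is NP-hard, even for trees in which inference is easy.

Their Dempster–Shafer proof starts from one-in-three satisfiability. Each clause yields two cubic equations in three unknowns, which are solved by elimination and by a case analysis on the number of unknowns that vanish. The calculation is then adapted to refinement. For Bayesian trees they use 3-satisfiability for synthesis and a separate reduction, from monotone satisfiability, for refinement. They remark that the Bayesian proofs depend on a constraint between complementary likelihood ratios for which they have no Dempster–Shafer counterpart [1, Section 5].

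We show that one test case per variable supplies the counterpart. Both proofs then rest on the following observation.

> (∗) If some literals of a formula in conjunctive normal form are *marked*, so that every clause contains a marked literal and no two complementary literals are both marked, then the formula has a model. Indeed, make the marked literals true.

In a Dempster–Shafer tree we mark a literal when its mass is 1. In a Bayesian tree we mark it when its likelihood ratio is below 1.

Sections 2 and 3 treat Dempster–Shafer trees, and Sections 4 and 5 treat Bayesian trees. These four sections contain the whole proof of the main result, Theorems 1 and 2. The only outside result that they use is the NP-completeness of 3SAT, the satisfiability problem for formulas whose clauses have three literals on distinct variables (Garey and Johnson [3]). Section 6 shows that hardness does not depend on cases with output 0 or 1. Section 7 derives the remaining theorems of [1]. Section 8 discusses related work, and Section 9 concludes.

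Throughout, the numbers in an instance are rational and the parameters sought are real.

## 2. FORMALIZING MASS SYNTHESIS AND REFINEMENT

The *DS-tree* of [1] has two-valued leaves $c_1,\dots,c_n$ and a two-valued root $d$. Link $i$ gives mass $s_i\in[0,1]$ to the implication $c_i\Rightarrow d$. An *input* gives mass $a_i\in[0,1]$ to $c_i$. In each instance the remaining mass goes to the whole frame.

These pieces of evidence never conflict, and they imply $d$ exactly when both $c_i$ and $c_i\Rightarrow d$ are selected for some $i$. Dempster's rule therefore gives

$$\mathrm{Bel}(d)=1-\prod_{i=1}^n(1-a_is_i). \tag{1}$$

A *case* consists of an input and an output. It is *satisfied* if (1) equals the output. Inputs that we do not mention are 0.

**PROBLEM NAME** Mass Synthesis (MS).

**PROBLEM INSTANCE** A DS-tree; a set of cases.

**QUESTION** Are there masses $s_1,\dots,s_n$ that satisfy every case?

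In *Mass Refinement* (MR), the instance also contains an estimate of each mass and a tolerance $e>0$. Each mass must lie within $e$ of its estimate.

## 3. MASS SYNTHESIS AND REFINEMENT ARE NP-HARD

**THEOREM 1** *MS is NP-hard, and MR is NP-hard for every fixed $e>0$.*

*Proof* Fix a rational $r\in(0,1]$, with $r\le e$ for MR. Given a 3SAT formula $F$, take one leaf for each literal $\ell$, with mass $s_\ell$ and estimate 1. There are two kinds of cases.

- (A) For each clause: input 1 on its three literals, and output 1.
- (B) For each variable $x$: input $1/2$ on $x$ and on $\neg x$, and output $(3-r)/4$.

The construction takes polynomial time. We claim that the instance has a solution if and only if $F$ has a model.

For the "if" part, give mass 1 to the true literals and mass $1-r$ to the false ones. These masses are within $r$ of the estimates. In each case (A), the product in (1) has a zero factor, so the belief is 1. In each case (B), the belief is $1-\frac12\cdot\frac{1+r}{2}=\frac{3-r}{4}$.

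For the "only if" part, take masses that satisfy the cases, and mark $\ell$ when $s_\ell=1$. Case (A) says that the product of $1-s_\ell$ over the clause is 0, so every clause contains a marked literal. If $x$ and $\neg x$ were both marked, the belief in case (B) would be $3/4$, which is not its output. Now apply (∗). ∎

For example, let $r=0.2$. Case (B) asks for belief $0.7$. The pairs of masses $(1,0.8)$ and $(0.8,1)$ give this value, while the forbidden pair $(1,1)$ gives $0.75$. The case has other solutions too, but the proof does not need to know them.

## 4. FORMALIZING LIKELIHOOD SYNTHESIS AND REFINEMENT

The *Ba-tree* of [1] has a two-valued root $H$ and two-valued leaves that are conditionally independent given the root. Write $x$ and $\neg x$ for the two outcomes of a leaf. Its parameters are the likelihood ratios

$$L(x)=\frac pq,\qquad L(\neg x)=\frac{1-p}{1-q},$$

where $p=P(x\mid H)$ and $q=P(x\mid\neg H)$, with $0<q<1$ so that both ratios are defined. Hence

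$$qL(x)+(1-q)L(\neg x)=1. \tag{2}$$

Thus the two ratios cannot both be below 1. Conversely, any two nonnegative numbers, one below 1 and one above 1, are the ratios of some leaf: choose $q\in(0,1)$ to satisfy (2) and put $p=qL(x)$. The pair $(1,1)$ is also allowed, by taking $p=q$.

As in [1], an *input* is a set $C$ of outcomes of distinct leaves, and the other leaves are unobserved. By Bayes' rule, the posterior odds are

$$O(H\mid C)=O(H)\prod_{\ell\in C}L(\ell). \tag{3}$$

The output of a case takes one of two forms. It may be a belief in $H$, which we specify by the equivalent posterior odds. Or it may be a class, where *class 1* means odds at most 1 and *class 2* means odds greater than 1.

**PROBLEM NAME** Likelihood Synthesis (LS).

**PROBLEM INSTANCE** A Ba-tree with prior odds $O(H)$; a set of cases whose outputs are beliefs.

**QUESTION** Are there likelihood ratios that satisfy every case?

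*Likelihood Synthesis, Ordered Output* (LSO) is the same problem with classes as outputs. *Likelihood Refinement, Ordered Output* (LRO) is LSO with each ratio required to lie within $e$ of a given estimate.

## 5. LIKELIHOOD SYNTHESIS AND REFINEMENT ARE NP-HARD

**THEOREM 2** *LS and LSO are NP-hard, and LRO is NP-hard for every fixed $e>0$.*

*Proof* Fix a rational $r\in(0,1]$, with $r=1$ for LS and $r\le e$ for LRO. Put $b=1+r/3$. Given a 3SAT formula $F$, take one leaf for each variable, prior odds $b$, and all estimates equal to 1. Each clause is the input of one case. The output is odds 0 for LS, and class 1 for LSO and LRO. The construction takes polynomial time, and we claim that the instance has a solution if and only if $F$ has a model.

For the "if" part, give ratio $1-r$ to the true literals and ratio $b$ to the false ones. These pairs are allowed and lie within $r$ of the estimates. Every clause contains a true literal, so its posterior odds are at most $(1-r)b^3$. This bound is 0 when $r=1$. It is always at most 1, since the four nonnegative numbers $1-r,b,b,b$ have arithmetic mean 1.

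For the "only if" part, take ratios that satisfy the cases, and mark $\ell$ when $L(\ell)<1$. Every case lowers the odds from $b>1$ to at most 1, so by (3) every clause contains a marked literal. By (2), complementary literals are not both marked. Now apply (∗). ∎

This completes the proof of the main result.

## 6. AVOIDING EXTREME VALUES

The Dempster–Shafer instances of [1] have outputs strictly between 0 and 1, whereas case (A) has output 1. The next theorem shows that this restriction can also be met without case analysis, and for any common estimate. It uses the NP-completeness of one-in-three satisfiability: given a set of triples of distinct variables, decide whether some assignment makes exactly one variable true in every triple (Schaefer [4]; [3, p. 259]).

**THEOREM 3** *Fix $e>0$ and a rational $\alpha\in[0,1]$. MS and MR remain NP-hard when all inputs are at most $1/2$, all outputs lie strictly between 0 and 1, and, for MR, all estimates equal $\alpha$.*

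*Proof* Fix a rational $\beta\in(0,1)$ with $0<|\beta-\alpha|\le e$. Take one leaf for each variable. For each triple $\{i,j,k\}$ and each $u\in\{2,3,4\}$, form a case with input $1/u$ on the triple and output $1-(1-\beta/u)(1-\alpha/u)^2$. By (1), this case says that

$$(u-s_i)(u-s_j)(u-s_k)=(u-\beta)(u-\alpha)^2.$$

Two monic cubics that agree at three points are identical. So the three cases hold exactly when one of $s_i,s_j,s_k$ is $\beta$ and the other two are $\alpha$. Reading $\beta$ as true and $\alpha$ as false proves both directions. ∎

Bayesian refinement is also hard when the outputs are beliefs. Let LR be the problem LS with each ratio required to lie within $e$ of a given estimate.

**THEOREM 4** *LR is NP-hard for every fixed $e>0$, even when all estimates are 1 and all output beliefs lie strictly between 0 and 1.*

*Proof* Fix a rational $b>1$ with $b^9\le1+e$. Given a 3SAT formula, take prior odds 1, one leaf for each variable, and one further leaf $z_C$ for each clause $C$. For each $C$ form two cases: input $\{\neg z_C\}$ with odds $1/b$, and input $C\cup\{z_C\}$ with odds 1.

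Given a model, give ratio $b^{-3}$ to the true literals and ratio $b$ to the false ones. If $C$ has $j\in\{1,2,3\}$ true literals, put $L(z_C)=b^{4j-3}$ and $L(\neg z_C)=1/b$. All these pairs are allowed, and both cases hold. Every ratio lies in $[b^{-9},b^9]$, and hence within $e$ of 1.

Conversely, the first case and (2) force $L(z_C)>1$. The second case then forces $L(\ell)<1$ for some $\ell\in C$. Apply (2) and (∗). ∎

## 7. APPROXIMATIONS AND OTHER VARIANTS

*Approximate Mass Synthesis* (AMS) asks, for a solvable instance of MS, for numbers that are each strictly within $1/2$ of the corresponding mass in some solution. The same question can be asked for LS. Here NP-hardness means that a polynomial-time algorithm would imply P = NP.

**THEOREM 5** *AMS and the corresponding problem for LS are NP-hard.*

*Proof* Use the instances of Theorems 1 and 2 with $r=1$, and suppose that $F$ has a model. Let $t_x$ be the approximation to $s_x$ or to $L(x)$.

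In a solution of the MS instance, each clause contains a literal of mass 1, and case (B) forces its complement to have mass 0. So setting $x$ true exactly when $t_x>1/2$ gives a model.

In a solution of the LS instance, each clause contains a literal of ratio 0, and (2) forces its complement to have ratio greater than 1. So setting $x$ true exactly when $t_x<1/2$ gives a model.

To decide an arbitrary $F$, run the supposed algorithm for its time bound and test the resulting assignment, rejecting if none is produced. ∎

*Noisy Mass Refinement* (NMR) is MR with only $k\%$ of the cases to be satisfied. The noisy version of LR is defined in the same way.

**THEOREM 6** *NMR and noisy LR are NP-hard for every fixed $e>0$ and every fixed rational $k$ with $0<k<100$. This holds whether "$k\%$" means at least or exactly $k\%$.*

*Proof* Apply Theorem 1 or Theorem 4 to a conjunction of copies of $F$ on disjoint variables, using as many copies as the numerator of $k$. The number $N$ of cases is then such that $100N/k$ is an integer.

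Add distinct unsatisfiable cases until there are $100N/k$ in all. For these, use an input that carries no evidence and outputs different from the belief that the tree has without evidence. The original cases now make up exactly $k\%$ of the total, and they are the only ones that can be satisfied. ∎

The sketch in [1] pads with copies of one original case, and these copies alone make up the required percentage. We use unsatisfiable cases to avoid that difficulty.

Two problems of [1] remain. LPS is LS with the prior odds also to be chosen. In LSM the net has a second hypothesis node $H_2$ beside $H_1=H$, and a case of class $i$ requires $H_i$ to have at least as much belief as the other hypothesis. The following deductions from LS are those of [1].

**THEOREM 7** *LPS and LSM are NP-hard.*

*Proof* Start from the LS instance of Theorem 2.

For LPS, add a leaf and a case that observes only this leaf and has output odds $b$. Prior odds $b$ and ratios $(1,1)$ satisfy the new case. Conversely, the new case forces positive prior odds, so each clause must still contain a literal of ratio 0. Apply (2) and (∗).

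For LSM, give $H_2$ prior odds 0 and label every case class 2. Then $H_2$ is certainly false, and the rest of the net behaves as the original tree. A case is satisfied exactly when the belief in $H_1$ is 0, as in LS. ∎

## 8. RELATED WORK

The problems, and the hardness results other than the additions in Sections 6 and 7, are due to Valtorta and Loveland [1]. Their Theorems 1 and 2 are covered by our Theorem 1; their Theorems 3, 7, and 8 by our Theorem 2; their Theorems 5 and 6 by ours of the same numbers; and their Theorems 4 and 9 by our Theorem 7.

Valtorta [5] gave an earlier account of the Dempster–Shafer results. Valtorta [6] and Ling and Valtorta [7] obtained related results for rule bases. We know these three papers only through abstracts or the discussion in [1], so our comparison of proofs is with [1]. We are not aware of a later simplification.

Several ingredients are borrowed. Turning each clause into one Bayesian case is the construction of [1, Theorem 3], which is already direct. Our contribution on the Bayesian side is the marking rule and the choice of constants, which let that construction handle classification and refinement as well. The constraint (2) is classical (Duda et al. [8]). Using one object per literal, with a gadget for each complementary pair, is standard practice [3]. What we add is case (B), which implements this gadget inside any prescribed tolerance. Theorem 3 follows [1] in presenting one triple at several input levels. Kearns and Mansour [9] also study a product of the form (1) as a polynomial in a common input, in order to identify noisy-OR networks.

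Later hardness results address different questions. Greiner et al. [10] consider choosing probability tables to minimize the error on labeled queries, when the network structure is part of the instance. Kwisthout and van der Gaag [11] consider tuning parameters to meet a constraint on a query, in general networks and in polytrees.

## 9. CONCLUSION

Synthesis and refinement are hard for the same reason in both kinds of tree. One case can demand that some literal of a clause be marked, while complementary literals cannot both be marked. In a Bayesian tree the second condition is a law of probability. In a Dempster–Shafer tree it costs one case per variable. Neither argument needs to force the parameters into a discrete set, and this is why the algebra of the original proof can be dropped.

As in [1], these are worst-case lower bounds for a fixed network structure. We do not settle the question, raised there, of whether MS belongs to NP.

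## References

1. Valtorta, M., and Loveland, D. W., On the complexity of belief network synthesis and refinement, *Int. J. Approx. Reasoning* **7**, 121–148, 1992.

2. Andreassen, S., Woldbye, M., Falck, B., and Andersen, S. K., MUNIN—a causal probabilistic network for interpretation of electromyographic findings, *Proceedings of the Tenth International Joint Conference on AI*, 366–372, 1987.

3. Garey, M. R., and Johnson, D. S., *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, New York, 1979.

4. Schaefer, T. J., The complexity of satisfiability problems, *Proceedings of the Tenth ACM Symposium on Theory of Computing*, 216–226, 1978.

5. Valtorta, M., More results on the complexity of knowledge base refinement: belief networks, *Proceedings of the Seventh International Conference on Machine Learning*, 1990.

6. Valtorta, M., Some results on the computational complexity of refining confidence factors, *Int. J. Approx. Reasoning* **5**, 123–148, 1991.

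7. Ling, X., and Valtorta, M., Revision of reduced theories, *Proceedings of the Eighth International Workshop on Machine Learning*, 1991.

8. Duda, R. O., Hart, P. E., and Nilsson, N. J., Subjective Bayesian methods for rule-based inference systems, *Proceedings of the 1976 National Computer Conference*, 1075–1082, 1976.

9. Kearns, M., and Mansour, Y., Exact inference of hidden structure from sample data in noisy-OR networks, *Proceedings of the Fourteenth Conference on Uncertainty in AI*, 1998. (arXiv:1301.7391.)

10. Greiner, R., Grove, A. J., and Schuurmans, D., Learning Bayesian nets that perform well, *Proceedings of the Thirteenth Conference on Uncertainty in AI*, 1997. (arXiv:1302.1542.)

11. Kwisthout, J., and van der Gaag, L. C., The computational complexity of sensitivity analysis and parameter tuning, *Proceedings of the Twenty-Fourth Conference on Uncertainty in AI*, 2008. (arXiv:1206.3265.)
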